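# Per-User Conservative Contextual Cascading Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conservative constraint in cascading bandits protects the cumulative reward, so an individual user may still receive a very poor list. We ask when the agent can learn while *every displayed list* earns at least a $1-\epsilon$ fraction of the baseline's expected reward. For the cascade click model with arbitrary nonincreasing position discounts, we find the exact critical tolerance $\epsilon^*$. Without discounts, for list length $K$ and baseline reward at least $u_0$, it is $\frac{1-u_0}{u_0}\big((1-u_0)^{-1/K}-1\big)$. Below $\epsilon^*$, every safe algorithm has linear regret. Above it, a sorting algorithm that is not told the baseline reward has regret $\tilde O\big(d\sqrt T+d^2/(\kappa^2\epsilon u_0)\big)$, where $\kappa=1-\epsilon^*/\epsilon$. The bound allows adversarial contexts, involves no gap or observation probability, and is logarithmic in $K$. Lower bounds show that none of its exponents can be reduced.

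## 1 Introduction

A recommender system that learns online usually replaces a production system that already works. The conservative bandit [19] models this situation by requiring the learner's cumulative reward to stay above a $1-\epsilon$ fraction of a baseline's. Wang et al. [18] bring this requirement to the contextual cascading bandit [11], where a user scans a list of $K$ items and clicks at lower positions are discounted. Their algorithm, $C^4$-UCB, builds up a budget by showing the baseline list to some users and spends it by showing optimistic lists to others. The latter users have no guarantee.

In an ordinary multi-armed bandit, somebody must receive the untested arm. A list is different, because it can keep most of the baseline and risk only a few positions. This suggests a question:

*Can the conservative guarantee be given to every single user, and what does that cost?*

Two obstacles arise. Positions are indivisible, so the risk cannot be made arbitrarily small. Moreover, a position that is cheap to risk may be one that users rarely reach, where little is learned.

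This paper makes three contributions.

1. We determine the critical tolerance $\epsilon^*$ for every discount sequence. It is the largest share of the reward that the last position of a sorted baseline can carry. For fixed $u_0$ it has order $\gamma_K/K$, where $\gamma_K$ is the last discount.
2. For every $\epsilon>\epsilon^*$, our algorithm MarginSort-UCB protects all users at an additive cost in regret. For fixed $u_0$, $\epsilon\ge2\epsilon^*$ and the usual discounts, it attains the minimax regret, which is $\tilde\Theta(\min\{T,\ d\sqrt T+d^2/\epsilon\})$.
3. We describe the approach to the threshold. Without discounts, and for fixed $K$, $d\ge3$ and $u_0\le1/2$, the minimax regret is $\tilde\Theta(\min\{T,\ \sqrt T+(\epsilon-\epsilon^*)^{-2}\})$.

Section 3 formulates the problem and computes $\epsilon^*$. Section 4 gives the algorithm and proves that it is safe. Section 5 contains the upper and lower regret bounds. Table 1 compares the settings.

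**Table 1.** Guarantees in this paper and in earlier work.

| algorithm | actions | changing contexts | protected quantity |
|---|---|---|---|
| CLUCB [5] | single arms | yes | cumulative reward |
| $C^4$-UCB [18] | discounted cascades | yes | cumulative reward |
| SCLUCB [13] | a convex set | no | reward, every round |
| I-UCB [4] | matroid bases | no | number of inferior items, every round |
| BubbleRank [10] | rankings | no | number of misordered pairs, every round |
| MarginSort-UCB | discounted cascades | yes | reward, every round |

## 2 Related Work

**Cascading Bandit.** Kveton et al. [8] introduce the model. Li et al. [11] add contexts and position discounts and obtain regret $\tilde O(d\sqrt{KT}/p^*)$, where $p^*$ is the least probability of observing a whole list. Vial et al. [17] show that variance-aware confidence bounds are essential for optimal rates. Liu et al. [12] reach a leading term $\tilde O(d\sqrt T)$, and Choi et al. [3] refine the role of the list length. These works have no safety constraint.

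**Conservative Bandit.** Wu et al. [19] and Kazerouni et al. [5] study the cumulative constraint. Yang et al. [20] show that in linear bandits it costs order $d^2/(\epsilon u_0)$ when the baseline's gap is constant. For cascades, the additive term of [18] scales as $K^2d^4/(p^*\epsilon u_0)^4$ when no positive lower bound on the gap is available. Petrik et al. [14] and Cheng [2] exploit the cancellation of uncertainty shared by a candidate and the baseline. Our safety proof also relies on such cancellation.

**Stage-wise Safety.** Khezeli and Bitar [6] and Moradipari et al. [13] impose our type of constraint on linear bandits. They explore through small convex perturbations of the baseline, which lists do not allow. The closest work is that of Katariya et al. [4], from whom we take the idea of interleaving new items with the baseline. In non-contextual semi-bandits, they require all displayed items but one to be as good as their baseline counterparts. Their regret bound is $K$ times the unconstrained one. Their constraint does not protect the reward, since the displaced item may carry all of it. BubbleRank [10] and its extension [16] improve a production ranking by exchanges, and control the number of misordered pairs. To our knowledge, a per-round reward constraint has not been analyzed for cascades.

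**Contextual Bandit.** Our estimator is variance-weighted ridge regression [9, 12], with the variance bounded below by the uncertainty as in [21]. We use the elliptical potential argument of [1]. Comparing regret with information round by round follows [7, 15]. The new ingredients are the threshold and the construction of a list that is both safe and informative.

## 3 Problem Formulation

Let $E$ be a finite set of items. A list consists of $K\ge2$ distinct items. In round $t\le T$, the agent receives contexts $x_{t,a}\in\mathbb R^d$ for $a\in E$ and a baseline list $A_{0,t}$. Both may depend on the past. The agent displays a list $A_t$. The user scans it up to the first attractive item, or to the end. The agent observes whether each of the $O_t$ scanned items was attractive.

**Assumption 1.** The weight of item $a$ is $w_t(a)=\theta_*^\top x_{t,a}\in[0,1]$. We have $\|x_{t,a}\|_2\le1$ and $\|\theta_*\|_2\le S$ for a known $S\ge2$.

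**Assumption 2.** Given the past, the contexts and $A_t$, items are attractive independently with probabilities $w_t(a)$.

Fix discounts $1=\gamma_1\ge\dots\ge\gamma_K>0$. For $v\in[0,1]^K$ put
$$p_k(v)=\prod_{j<k}(1-v_j),\qquad f(v)=\sum_{k=1}^K\gamma_kp_k(v)v_k .$$
This is the disjunctive reward of [11, 18]. We write $f(A,w)$ and $p_k(A,w)$ when $v$ consists of the weights along $A$.

**Assumption 3.** For some $u_0\in(0,1)$, $f(A_{0,t},w_t)\ge u_0$ in every round.

Fix $\epsilon,\delta\in(0,1)$. An algorithm is *safe* if on every instance, with probability at least $1-\delta$,
$$f(A_t,w_t)\ge(1-\epsilon)f(A_{0,t},w_t)\quad\text{for all }t\le T. \tag{1}$$
Summing (1) over rounds gives the cumulative constraint. Condition (1) concerns the list actually displayed, so it cannot be met by randomizing between a good and a bad list.

Unlike [18], we let the agent combine baseline items with other items. Some such freedom is necessary, because a list of entirely untested items may have reward zero.

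The regret is $R(T)=\mathbb E\sum_{t\le T}[\max_Af(A,w_t)-f(A_t,w_t)]$. Let $R^*(T)$ be the infimum, over safe algorithms, of the worst regret over all instances satisfying Assumptions 1–3, with any finite $E$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(SKT/(\epsilon\delta))$.

Let $\alpha_k=\gamma_k-\gamma_{k+1}$ with $\gamma_{K+1}=0$. The $\alpha_k$ are nonnegative and sum to one. Summation by parts gives
$$1-f(v)=\sum_{l=1}^K\alpha_l\prod_{j\le l}(1-v_j). \tag{2}$$

**Lemma 1.** (a) $f$ is nondecreasing in each entry, and $f(cv)\ge cf(v)$ for $c\in[0,1]$.

(b) Exchanging an entry with a later and larger entry does not decrease $f$.

(c) With $g_k(v')=\sum_{l\ge k}\alpha_l\prod_{k<j\le l}(1-v'_j)\in[\alpha_k,1]$,
$$f(v)-f(v')=\sum_kp_k(v)(v_k-v_k')g_k(v').$$

*Proof.* Monotonicity and (b) follow from (2). The scaling inequality follows from $p_k(cv)\ge p_k(v)$. For (c), telescope each product in (2). ∎

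The last position contributes $s(v)=\gamma_Kp_K(v)v_K$ to the reward. For $u\in(0,1)$, define the *critical tolerance*
$$\epsilon^*(u)=\max\{s(v)/f(v):\ v_1\ge\dots\ge v_K,\ f(v)\ge u\}.$$
We abbreviate $\epsilon^*=\epsilon^*(u_0)$ and $\kappa=1-\epsilon^*/\epsilon$. Let $\phi(y)=f(y,\dots,y)$, which is an increasing bijection of $[0,1]$.

**Lemma 2.** The maximum is attained at a vector with $f(v)=u$, and
$$\epsilon^*(u)=\frac{1-u}{u}\max_{0\le y\le\phi^{-1}(u)}\frac{\gamma_Ky(1-y)^{K-1}}{1-\phi(y)}. \tag{3}$$
The function $\epsilon^*(u)$ is nonincreasing, and $\frac{u}{1-u}\epsilon^*(u)$ is nondecreasing.

*Proof.* If $v_1=1$ then $s(v)=0$, so let $v_1<1$. We have
$$f(v)/p_K(v)=\sum_k\gamma_kv_k\prod_{k\le j<K}(1-v_j)^{-1}.$$
Hence scaling $v$ down does not decrease $s(v)/f(v)$, and we may assume $f(v)=u$. Then $y=v_K$ is at most $\phi^{-1}(u)$. By (2),
$$\frac{1-u}{p_K(v)}=\alpha_K(1-y)+\sum_{l<K}\alpha_l\prod_{l<j<K}(1-v_j)^{-1}\ge\frac{1-\phi(y)}{(1-y)^{K-1}},$$
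with equality if $v_2=\dots=v_K$. For every $y\le\phi^{-1}(u)$, some $v_1\in[y,1)$ gives $f(v_1,y,\dots,y)=u$. This proves (3). The two monotonicity claims follow from the definition and from (3), respectively. ∎

*Remark 1.* Without discounts, (3) becomes $\frac{1-u}{u}((1-u)^{-1/K}-1)$. For the values $K=4$ and $u_0=0.7$ used in the experiments of [18], this is about $0.15$. In general,
$$\frac{(1-u)^2\gamma_K}{K}\le\epsilon^*(u)\le\min\Big\{\frac{\gamma_K}{Ku},\ \frac{\gamma_K}{\gamma_1+\dots+\gamma_K}\Big\}.$$
For the lower bound, take $y=u/K$ in (3). The first upper bound uses $y(1-y)^{K-1}\le1/K$. The second holds because $p_k(v)v_k$ is nonincreasing in $k$ when $v$ is sorted. In particular, $\epsilon>1/K$ is always above the threshold.

## 4 Algorithms

### 4.1 Construction of confidence intervals

Put $n=KT$ and $B=d\ln(3S^2n^2)+\ln(1/\delta)+2$. Number the item observations in the order they occur. Observation $i$ has context $x_i$, outcome $W_i\in\{0,1\}$ and a variance proxy $\sigma_i^2$.

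> **Algorithm 1: MarginSort-UCB.** For $t=1,\dots,T$:
>
> 1. Summing over the observations of earlier rounds, set
> $$V_t=\frac{B}{S^2}\mathrm{Id}+\sum_i\frac{x_ix_i^\top}{\sigma_i^2},\qquad\hat\theta_t=V_t^{-1}\sum_i\frac{x_iW_i}{\sigma_i^2}.$$
> 2. Let $r_t(a)=3\sqrt B\,\|x_{t,a}\|_{V_t^{-1}}$. Let $L_t(a)$ and $U_t(a)$ be $\hat\theta_t^\top x_{t,a}-r_t(a)$ and $\hat\theta_t^\top x_{t,a}+r_t(a)$, clipped to $[0,1]$.
> 3. Display $A_t=\mathrm{MarginSort}(A_{0,t},L_t,U_t)$.
> 4. Record each observed item $a$ with $\sigma^2=\max\{U_t(a)(1-L_t(a)),\ r_t(a),\ 1/n\}$.

Let $\mathcal E_t$ be the event that $L_t\le w_t\le U_t$ on all items. It is determined before the feedback of round $t$. The following lemma is proved in Appendix A.

**Lemma 3.** With probability at least $1-\delta$, $\mathcal E_t$ holds for all $t\le T$.

### 4.2 Guarantee of the per-user constraint

Fix a round and drop its index. Define the width and information of an item, and the information of a list $A=(a_1,\dots,a_K)$, by
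$$\Delta(a)=U(a)-L(a),\qquad h(a)=\frac{\Delta(a)^2}{U(a)(1-L(a))},\qquad I(A)=\sum_kp_k(A,U)h(a_k).$$
Throughout, $0/0=0$. Since $\Delta\le U(1-L)$, we have $\Delta^2/U\le h\le\Delta\le U$.

The procedure starts from the baseline and sorts it towards the optimistic list. It first makes exchanges that have a large relative margin $\lambda$. Such an exchange can hurt only if the promoted item has relative width above $\lambda$, and in that case the item is informative. The procedure stops once the list is informative enough. An item that is too risky for its intended position is placed lower instead.

We maintain an ordering $H$ of all of $E$, whose first $K$ entries form the current list. Write $U_k=U(H_k)$, and similarly for the other item quantities. Write $p_k=p_k(H,U)$.

- An *inversion* is a pair $i<j$ with $i\le K$ and $U_i<U_j$. Its *margin* is $1-U_i/U_j$.
- An item is *$\lambda$-doubtful* if $\Delta(a)>\lambda U(a)$. Such an item satisfies $h(a)\ge\lambda\Delta(a)$.

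> **Algorithm 2: MarginSort$(A_0,L,U)$.**
>
> Let $u=f(A_0,U)$. If $u\in\{0,1\}$ or $\epsilon\le\epsilon^*(u)$, return $A_0$. Otherwise let $H$ begin with $A_0$, set
> $$\hat\kappa=1-\epsilon^*(u)/\epsilon,\qquad\tau=\hat\kappa\epsilon u/8,\qquad\lambda=\hat\kappa(1-u)/12,$$
> and repeat the following steps.
>
> 1. If there is no inversion, return the current list. Otherwise let $\mu$ be the largest margin and set $\lambda\leftarrow\min\{\lambda,\mu/2\}$.
> 2. If $I(H)\ge\lambda\tau$, return the current list.
> 3. Choose an inversion $(i,j')$ of margin at least $2\lambda$ with $j'$ minimal. Let $j$ be minimal such that $(i,j)$ is an inversion of margin at least $\lambda$. Put $a=H_j$.
> 4. If $a$ is not $\lambda$-doubtful, let $m=i$. Otherwise let $m$ be the least index in $[i,K]$ with $p_m\Delta(a)\le2\tau$. If there is none, let $m=K$ and call the step an *eviction*. Exchange $H_m$ and $H_j$.

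**Lemma 4.** In step 4, $m<j$ and $U_m<U_j$. If $m>i$, this exchange is the last one. At an eviction, $U_l\ge(1-2\lambda)U_k$ for all $l<k\le K$.

*Proof.* Let $i\le k<j$. The minimality of $j$ gives $U_k<U(a)$ and $(1-\lambda)U_k\le U_i$. Also $U_i\le1-2\lambda\le(1-\lambda)^2$, so $U_k\le1-\lambda$. Therefore
$$1-U_k\ge\tfrac12(1-U(a)+\lambda).$$

If $a$ is not doubtful, then $m=i$ and the claims are immediate. If $a$ is doubtful, then
$$U(a)(1-L(a))=U(a)(1-U(a))+U(a)\Delta(a)\le\frac{\Delta(a)}{\lambda}(1-U(a)+\lambda).$$
The two displays give $(1-U_k)h(a)\ge\lambda\Delta(a)/2$. For $i\le k<m$ we have $p_k\Delta(a)>2\tau$. Hence
$$p_{k+1}h(a)>\lambda\tau\qquad\text{for }i\le k<\min\{m,j\}. \tag{4}$$

If $m\ge j$, then (4) gives $I(H)\ge p_jh(a)>\lambda\tau$, and step 2 would have returned. Thus $m<j$, and $U_m<U_j$ follows. If $m>i$, the new list has information at least $p_mh(a)>\lambda\tau$. Since $\lambda$ never increases, the next pass returns. Finally, at an eviction $K=m<j\le j'$, and the minimality of $j'$ gives the last claim. ∎

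Every exchange reduces the number of pairs in $H$ that are misordered by $U$. So there are at most $|E|^2$ exchanges. By Lemma 1, none of them decreases $f(H,U)$.

**Theorem 1.** The output $A$ of MarginSort satisfies $f(A,w)\ge(1-\epsilon)f(A_0,w)$ for every $w$ with $L\le w\le U$. Consequently, Algorithm 1 is safe for every $\epsilon$, even without Assumption 3.

*Proof.* We may assume that an exchange takes place. Let $H,\lambda,a,i,m$ have their values just before the last exchange, and let "doubtful" refer to this $\lambda$. Then $I(H)<\lambda\tau$ and $\lambda\le1/12$.

*Surrogate weights.* Let $\tilde w=U$ on doubtful items and $\tilde w=w$ on the others. Then
$$\max\{w,(1-\lambda)U\}\le\tilde w\le U.$$
By Lemma 4, every earlier exchange had $m=i$, so its margin was at least $\lambda$. If it promoted $a'$ in place of $b'$, then $\tilde w(b')\le U(b')\le(1-\lambda)U(a')\le\tilde w(a')$. No earlier exchange therefore decreased the reward under $\tilde w$, and
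$$F:=f(H,\tilde w)\ge f(A_0,\tilde w)\ge\max\{f(A_0,w),\ \tfrac{11}{12}u\}. \tag{5}$$
It suffices to prove $f(A,w)\ge(1-\epsilon)F$.

For a list $G$, define its exposure to doubtful items by
$$X(G)=\sum_{k\le K:\ G_k\text{ doubtful}}p_k(G,\tilde w)\Delta(G_k).$$
Lemma 1(c) gives $f(G,w)\ge f(G,\tilde w)-X(G)$.

*Bounding the exposure.* Let $P$ and $\tilde P$ be the laws of the click position in the list $H$ under $U$ and $\tilde w$. The value $K+1$ denotes no click. Bernoulli divergences satisfy $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. When $\tilde w_k<U_k$, this gives
$$\mathrm{kl}(U_k,\tilde w_k)\le\frac{U_k-\tilde w_k}{\tilde w_k}\cdot\frac{U_k-\tilde w_k}{1-\tilde w_k}\le\frac{\Delta_k}{(1-\lambda)U_k}\cdot\frac{\Delta_k}{1-L_k}=\frac{h_k}{1-\lambda}.$$
By the chain rule, $\mathrm{KL}(P\|\tilde P)\le I(H)/(1-\lambda)\le\tau/11$.

For $\psi$ with values in $[0,1]$, the Donsker–Varadhan inequality gives $-\mathbb E_P\psi\le\mathrm{KL}(P\|\tilde P)+\ln\mathbb E_{\tilde P}e^{-\psi}$. Since $e^{-\psi}\le1-(1-1/e)\psi$, we obtain
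$$\mathbb E_{\tilde P}\psi\le1.6\,(\mathbb E_P\psi+\tau/11). \tag{6}$$
Take $\psi(k)=\Delta_k/U_k$ at doubtful positions $k\le K$, and zero elsewhere. Then $\mathbb E_{\tilde P}\psi=X(H)$ and $\mathbb E_P\psi\le I(H)/\lambda<\tau$. Hence $X(H)\le2\tau$.

It remains to account for the last exchange. By (5), $6\tau\le\epsilon F$ and $2\tau\le\hat\kappa\epsilon F/2$.

**Case 1: $a$ is not doubtful.** Here $m=i$ and $w(a)\ge(1-\lambda)U(a)\ge U_i\ge w(H_i)$. So $f(A,w)\ge f(H,w)\ge F-2\tau$.

**Case 2: $a$ is doubtful and $p_m\Delta(a)\le2\tau$.** Since $\tilde w(a)=U(a)\ge\tilde w(H_m)$, we have $f(A,\tilde w)\ge F$. For the same reason, no item other than $a$ becomes more likely to be scanned under $\tilde w$. Thus
$$X(A)\le X(H)+p_m(H,\tilde w)\Delta(a).$$
Inequality (6) with $\psi(k)=\Delta(a)\mathbf 1\{k\ge m\}$ bounds the last term by $4\tau$. So $f(A,w)\ge F-6\tau$.

**Case 3: eviction.** Let $v=(\tilde w_1,\dots,\tilde w_K)$. The list $A$ keeps the first $K-1$ items of $H$. Applying Lemma 1(c) with the last entries set to zero gives
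$$f(A,w)\ge F-s(v)-2\tau.$$
Put $\xi=3\lambda$ and $v'_k=\min_{l\le k}v_l$. The vector $v'$ is sorted, and Lemma 4 gives $(1-\xi)U_k\le v'_k\le v_k$. Therefore
$$s(v')\ge(1-\xi)s(v),\qquad(1-\xi)u\le f(v')\le F.$$
The definition of $\epsilon^*(\cdot)$ and Lemma 2 now yield
$$s(v)\le\frac{\epsilon^*((1-\xi)u)}{1-\xi}F\le\frac{1+\xi u/(1-u)}{(1-\xi)^2}\,\epsilon^*(u)F\le\frac{(1-\hat\kappa)\epsilon F}{1-\hat\kappa/2}\le\Big(1-\frac{\hat\kappa}2\Big)\epsilon F.$$
The third inequality uses $2\xi+\xi u/(1-u)\le\hat\kappa/2$, which follows from $\xi\le\hat\kappa(1-u)/4$.

In all cases $f(A,w)\ge(1-\epsilon)F$. The statement about Algorithm 1 follows from Lemma 3. ∎

## 5 Regret Analysis

### 5.1 Regret above the critical tolerance

**Theorem 2.** If $\epsilon>\epsilon^*$, then Algorithm 1 satisfies
$$R(T)\le12B\sqrt T+\frac{13824\,B^2}{\kappa^2\epsilon u_0}+\delta T.$$
Run with $\min\{\delta,1/T\}$ in place of $\delta$, it is safe and has regret $\tilde O\big(d\sqrt T+d^2/(\kappa^2\epsilon u_0)\big)$.

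*Proof.* Let $I_t$ be the information of $A_t$. On $\mathcal E_t$, Lemma 1(c) and the Cauchy–Schwarz inequality give
$$f(A_t,U_t)-f(A_t,w_t)\le\sum_kp_k\Delta_k\le\Big(\sum_kp_kU_k\Big)^{1/2}\Big(\sum_kp_k\Delta_k^2/U_k\Big)^{1/2}\le\sqrt{I_t}.$$
Also $\max_Af(A,w_t)\le\max_Af(A,U_t)$. By Lemma 5 below, the regret of the round is at most $\sqrt{I_t}+96I_t/(\kappa^2\epsilon u_0)$. Sum over $t$, and apply Cauchy–Schwarz and Lemma 6 below. By Lemma 3, rounds in which $\mathcal E_t$ fails contribute at most $\delta T$. ∎

*Remark 2.* The first term is the unconstrained rate. The second is the price of protecting every user, and it grows only polylogarithmically with $T$. The algorithm uses neither $u_0$ nor the baseline rewards. Since (1) implies the cumulative constraint, Theorem 2 also applies to that problem when $\epsilon>\epsilon^*$ and interleaving is allowed. Compared with [18], for fixed $\kappa$ it removes $p^*$ and the powers of $K$, and replaces $d^4/(\epsilon u_0)^4$ by $d^2/(\epsilon u_0)$.

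**Lemma 5.** If $\epsilon>\epsilon^*$ and $f(A_0,U)\ge u_0$, the output $A$ of MarginSort satisfies
$$\max_{A'}f(A',U)-f(A,U)\le\frac{96\,I(A)}{\kappa^2\epsilon u_0}.$$

*Proof.* If $u=1$, the left side is zero. Otherwise $\epsilon^*(u)\le\epsilon^*<\epsilon$, so the loop is entered with $\hat\kappa\ge\kappa$.

Call $\max_{A'}f(A',U)-f(H,U)$ the gap. If all margins are at most $\mu$, then $U_k\ge(1-\mu)\max_{j\ge k}U_j$ for $k\le K$. This maximum is at least the $k$-th largest value of $U$. By Lemma 1(a) and (b), the gap is then at most $\mu$. In particular, it is zero on a return in step 1.

The gap never exceeds $12\lambda/\hat\kappa$. Initially, this bound equals $1-u$. Whenever $\lambda$ is lowered, the gap is at most $\mu=2\lambda$. Exchanges do not increase the gap. On a return in step 2 we have $\lambda\le I(A)/\tau$, so the gap is at most $96I(A)/(\hat\kappa^2\epsilon u)$. ∎

**Lemma 6.** $\mathbb E\sum_{t\le T}\mathbf 1\{\mathcal E_t\}I_t\le144B^2$.

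*Proof.* Index the items of $A_t$ by position, and let
$$Y_t=\sum_{k\le O_t}h_k,\qquad Z_t=\sum_{k\le O_t}\|x_k\|^2_{V_t^{-1}}/\sigma_k^2.$$
Every item satisfies $h\le4r^2/\sigma^2+1/n$. To see this, use $\Delta\le2r$ if $\sigma^2=U(1-L)$, use $h\le2r$ if $\sigma^2=r$, and use $h\le U(1-L)$ if $\sigma^2=1/n$. Hence $Y_t\le36BZ_t+1/T$.

We have $\det V_{t+1}\ge(1+Z_t)\det V_t$ and $\ln(\det V_{T+1}/\det V_1)\le d\ln(1+S^2n^2)\le B-2$. Since $\min\{1,z\}\le2\ln(1+z)$,
$$\sum_t\min\{1,Y_t\}\le72B(B-2)+1\le72B^2. \tag{7}$$

Now condition on everything before the feedback of round $t$, and suppose $\mathcal E_t$ holds. Then $p_k\le\mathbb P(O_t\ge k)$. Let $k^*$ be the first index with $h_1+\dots+h_{k^*}\ge1$, or $K+1$ if there is none. The terms of $I_t$ with $k<k^*$ sum to at most $\mathbb E\min\{1,Y_t\}$. Since $h_k\le U_k$, the remaining terms, if any, sum to at most
$$p_{k^*}\le\mathbb P(O_t\ge k^*)\le\mathbb E\min\{1,Y_t\}.$$
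Thus $I_t\le2\,\mathbb E\min\{1,Y_t\}$, and (7) completes the proof. ∎

*Remark 3.* For unrelated items with fixed weights, run one estimator per item, with $d=1$ and confidence parameter $\delta/|E|$. Inequality (7) holds for each item. The same proof then gives regret $\tilde O(\sqrt{|E|T}+|E|/(\kappa^2\epsilon u_0))$, now also hiding $\ln|E|$. The leading term matches the unconstrained minimax rate of [17].

### 5.2 Regret below the critical tolerance

All hard instances below have fixed contexts and a fixed baseline with reward exactly $u_0$. The lower bounds therefore also hold for agents that know the baseline reward.

**Theorem 3.** If $d\ge2$ and $\epsilon<\epsilon^*$, then $R^*(T)\ge(1-\delta)(1-u_0)T$.

*Proof.* By Lemma 2, there is a sorted $v$ with $f(v)=u_0$ and $s(v)=\epsilon^*u_0$. Give the $k$-th baseline item the context $v_ke_1$, and add one item with context $e_2$.

Under $\theta_*=e_1$, a list containing the extra item has reward at most
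$$f(v_1,\dots,v_{K-1},0)=(1-\epsilon^*)u_0<(1-\epsilon)u_0.$$
So with probability at least $1-\delta$, a safe algorithm never displays it. This event has the same probability under $\theta_*=e_1+e_2$. There the best reward is $1$, while lists without the extra item earn at most $u_0$. ∎

### 5.3 Optimality of the regret bound

Let $y=\phi^{-1}(u_0)$, and define
$$g=\min\{g_k(y,\dots,y):\ k\le K,\ (1-y)^{k-1}>\epsilon/2\}.$$
This measures how sensitive the reward is to the positions that users are reasonably likely to reach.

**Theorem 4.** Let $d\ge2$ and $\delta\le1/100$. There is $c>0$, depending only on $u_0$, such that
$$R^*(T)\ge c\,g^3\min\{T,\ d\sqrt T+d^2/\epsilon\}.$$

**Theorem 5.** Suppose all discounts equal $1$, $d\ge3$, $u_0\le1/2$, $\delta\le1/8$ and $0\le\kappa\le1/8$. For an absolute constant $c>0$,
$$R^*(T)\ge c\min\{T,\ 1/(\kappa^2u_0)\}.$$
In particular, the regret is linear at $\epsilon=\epsilon^*$.

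The proofs are in Appendices B and C.

*Remark 4.* Without discounts, $g\ge(1-y)^K=1-u_0$. Consider next the reciprocal-rank discount $\gamma_k=1/k$ or the DCG discount $\gamma_k=1/\log_2(k+1)$. The inequalities $u_0\le ky+\gamma_{k+1}$, $k\le K$, bound $y$ below in terms of $u_0$ alone. So only positions $k=O(\ln(2/\epsilon))$ enter the definition of $g$, and $g_k\ge\alpha_k=\Omega(k^{-2})$ gives $g=\Omega(\ln^{-2}(2/\epsilon))$.

For these three discounts, fixed $u_0$, $d\ge2$, $\delta\le1/100$ and $\epsilon\ge2\epsilon^*$, Theorems 2 and 4 therefore give
$$R^*(T)=\tilde\Theta\big(\min\{T,\ d\sqrt T+d^2/\epsilon\}\big).$$
Theorem 5 shows that the exponents of $\kappa$ and $u_0$ in Theorem 2 cannot be reduced either. Together with Theorems 2 and 4, it gives the rate near the threshold stated in the introduction.

## 6 Discussion and Conclusion

In a cascading bandit, the conservative guarantee can be extended from the cumulative reward to every user as soon as the tolerance exceeds the largest share of the last position. Below that value, learning is impossible in the worst case. Once the tolerance is a constant factor above it, the price is at most $\tilde O(d^2/(\epsilon u_0))$. This is the order that the weaker cumulative constraint already costs in linear bandits.

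Three questions remain open. Our lower bounds establish the factors $d^2/\epsilon$ and $1/(\kappa^2u_0)$ separately, and we do not know whether their product is necessary. With general discounts, we have not settled the single point $\epsilon=\epsilon^*$. Finally, the sorting argument uses the exchange property of the disjunctive reward, so it does not cover every monotone Lipschitz reward allowed in [18].

## References

1. Abbasi-Yadkori, Y., Pál, D., Szepesvári, C.: Improved algorithms for linear stochastic bandits. NeurIPS (2011)
2. Cheng, Q.: Reserve-aware contrast certificates for conservative bandits with uncertain baselines. arXiv:2609.39106 (2026)
3. Choi, H., Lee, J., Oh, M.: True impact of cascade length in contextual cascading bandits. NeurIPS (2025)
4. Katariya, S., Kveton, B., Wen, Z., Potluru, V.K.: Conservative exploration using interleaving. AISTATS (2019)
5. Kazerouni, A., Ghavamzadeh, M., Abbasi-Yadkori, Y., Van Roy, B.: Conservative contextual linear bandits. NeurIPS (2017)
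6. Khezeli, K., Bitar, E.: Safe linear stochastic bandits. AAAI (2020)
7. Kirschner, J., Krause, A.: Information directed sampling and bandits with heteroscedastic noise. COLT (2018)
8. Kveton, B., Szepesvári, C., Wen, Z., Ashkan, A.: Cascading bandits: Learning to rank in the cascade model. ICML (2015)
9. Lattimore, T., Crammer, K., Szepesvári, C.: Linear multi-resource allocation with semi-bandit feedback. NeurIPS (2015)
10. Li, C., Kveton, B., Lattimore, T., Markov, I., de Rijke, M., Szepesvári, C., Zoghi, M.: BubbleRank: Safe online learning to re-rank via implicit click feedback. UAI (2019)
11. Li, S., Wang, B., Zhang, S., Chen, W.: Contextual combinatorial cascading bandits. ICML (2016)
12. Liu, X., Zuo, J., Wang, S., Lui, J.C.S., Hajiesmaili, M., Wierman, A., Chen, W.: Contextual combinatorial bandits with probabilistically triggered arms. ICML (2023)
13. Moradipari, A., Thrampoulidis, C., Alizadeh, M.: Stage-wise conservative linear bandits. NeurIPS (2020)
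14. Petrik, M., Chow, Y., Ghavamzadeh, M.: Safe policy improvement by minimizing robust baseline regret. NeurIPS (2016)
15. Russo, D., Van Roy, B.: Learning to optimize via information-directed sampling. NeurIPS (2014)
16. Shiino, H., Ariu, K., Abe, K., Togashi, R.: Exploration of unranked items in safe online learning to re-rank. SIGIR (2023)
17. Vial, D., Sanghavi, S., Shakkottai, S., Srikant, R.: Minimax regret for cascading bandits. NeurIPS (2022)
18. Wang, K., Zhao, C., Li, S., Shao, S.: Conservative contextual combinatorial cascading bandit. arXiv:2104.08615 (2021)
19. Wu, Y., Shariff, R., Lattimore, T., Szepesvári, C.: Conservative bandits. ICML (2016)
20. Yang, Y., Wu, T., Zhong, H., Garcelon, E., Pirotta, M., Lazaric, A., Wang, L., Du, S.S.: A reduction-based framework for conservative bandits and reinforcement learning. ICLR (2022)
21. Zhou, D., Gu, Q.: Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS (2022)

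## A Proof of Lemma 3

Let $\eta_i=W_i-\theta_*^\top x_i$, and let $q_i$ be its conditional variance. For $\nu\in\mathbb R^d$, let $\zeta_i(\nu)$ be $\nu^\top x_i/\sigma_i^2$ clipped to $[-1,1]$. This quantity is determined before $W_i$ is revealed. Put
$$M_m(\nu)=\sum_{i\le m}\big(\zeta_i(\nu)\eta_i-\zeta_i(\nu)^2q_i\big).$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp M_m(\nu)$ is a supermartingale.

The ball of radius $S$ has an $n^{-2}$-net with at most $(3S^2n^2)^d$ points. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $M_m\le B-2$ on the net for all $m$. Moving $\nu$ by $n^{-2}$ changes each $\zeta_i$ by at most $1/n$, and there are at most $n$ observations. So on this event, $M_m(\nu)\le B$ for all $m$ and all $\|\nu\|_2\le S$.

We work on this event and induct on $t$. Suppose that $\mathcal E_{t'}$ holds for all $t'<t$. Then $q_i\le\sigma_i^2$ for all observations before round $t$.

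Let $\|\nu\|_{V_t}=\sqrt B$, so that $\|\nu\|_2\le S$. An observation from round $t'<t$ satisfies
$$|\nu^\top x_i|\le\sqrt B\,\|x_i\|_{V_{t'}^{-1}}\le\sigma_i^2.$$
Hence no clipping occurs, and
$$\nu^\top\sum_i\frac{x_i\eta_i}{\sigma_i^2}\le B+\sum_i\frac{(\nu^\top x_i)^2}{\sigma_i^2}\le2B.$$
Maximizing over $\nu$ gives $\|\sum_ix_i\eta_i/\sigma_i^2\|_{V_t^{-1}}\le2\sqrt B$.

Finally, $V_t(\hat\theta_t-\theta_*)=\sum_ix_i\eta_i/\sigma_i^2-V_1\theta_*$ and $\|V_1\theta_*\|_{V_t^{-1}}\le\sqrt B$. Therefore $\|\hat\theta_t-\theta_*\|_{V_t}\le3\sqrt B$, which implies $\mathcal E_t$. ∎

## B Proof of Theorem 4

All constants depend only on $u_0$. Write $g_k=g_k(y,\dots,y)$ and $\pi_k=y(1-y)^{k-1}$. Let $\ell$ be the number of positions in the definition of $g$. Note that $y\le u_0$.

**Instances.** Let $D=d-1$ and $0<b\le b_0=(1-u_0)/100$. The $K$ baseline items have context $(y/\sqrt2,0)$. For each $z\in\{\pm1\}^D$, there are $K$ *new* items with context $((1-b)y/\sqrt2,\ z/\sqrt{2D})$. Draw $\omega$ uniformly from $\{\pm1\}^D$ and let
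$$\theta_*=\sqrt2\,\big(1,\ 4by\,\omega/\sqrt D\big).$$
Baseline items have weight $y$, and new items have weight $y(1-b+4b\langle z,\omega\rangle/D)$. All weights lie in $[y/2,(1+u_0)/2]$, and Assumptions 1–3 hold.

**The best list.** If $\ell=K$, then $1-(1-y)^\ell\ge u_0$. Otherwise $(1-y)^\ell\le\epsilon/2$. In both cases $1-(1-y)^\ell\ge u_0/2$. By Lemma 1(c),
$$\max_Af(A,w)-u_0=\phi((1+3b)y)-\phi(y)\ge\frac{3bg}{1+3b}\big(1-(1-y)^\ell\big)\ge bgu_0. \tag{8}$$

**An arbitrary list.** Let $\chi(A)=\sum_{k\text{ new}}\pi_kg_k\in[0,1]$. Let $\bar z(A)$ be the average of the sign vectors of the new items in $A$, with weights proportional to $\pi_kg_k$. Set $\bar z(A)=0$ if there are no new items.

Let $v$ be the weights along $A$. In (2), apply $\prod_kt_k\ge1+\sum_k\ln t_k$ with $t_k=(1-v_k)/(1-y)$. This gives
$$f(v)-u_0\le\sum_k(1-y)^kg_k\ln\frac{1-y}{1-v_k}\le\sum_k(1-y)^{k-1}g_k\Big(v_k-y+\frac{(v_k-y)^2}{1-v_k}\Big).$$
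At new positions, the quadratic term is at most $50b^2y/(1-u_0)\le by/2$. Therefore
$$f(A,w)-u_0\le b\,\chi(A)\big(4\langle\bar z(A),\omega\rangle/D-\tfrac12\big). \tag{9}$$

**Information.** Flipping one coordinate of $\omega$ changes every new weight by $8by/D$. So each scanned new item contributes divergence at most $Cb^2y/D^2$.

The expected number of scanned new items is at most $2/y$ times the probability of a click on a new item. By coupling, that probability does not decrease when all new weights are raised to $(1+3b)y$. It is thus at most $2\sum_{k\text{ new}}\pi_k$. Splitting this sum at $\ell$ shows that one round contributes divergence at most
$$C_0(b/D)^2\min\{1,\ \chi(A)/g+\epsilon\}. \tag{10}$$

We use Assouad's argument in the following form. Suppose $\hat z\in[-1,1]^D$ is computed from data whose laws under neighboring values of $\omega$ have divergence at most $\rho$. Pinsker's inequality, applied to each coordinate, gives
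$$\mathbb E\langle\hat z,\omega\rangle/D\le\sqrt{\rho/2}. \tag{11}$$

**The first term.** Take $b=\min\{b_0,c_1gD/\sqrt T\}$. Apply (10) and (11) to $\hat z=\chi(A_t)\bar z(A_t)$. For small $c_1$, (9) gives $\mathbb Ef(A_t,w)-u_0\le bgu_0/2$ in every round. By (8),
$$R^*(T)\ge cg^2\min\{T,d\sqrt T\}. \tag{12}$$

**The second term.** Take $b=\min\{b_0,c_2gD^2/(\epsilon T)\}$. Stop at the first round with $\chi(A_t)>4\epsilon/b$, before its feedback, and set $\hat z=\bar z(A_t)$. If there is no such round, set $\hat z=0$.

By (10), the stopped data have divergence at most $5C_0b\epsilon T/(gD^2)\le5C_0c_2$. Choose $c_2$ so that the right side of (11) is at most $1/64$.

If the list at the stopping time satisfies (1), then (9) forces $\langle\hat z,\omega\rangle/D\ge1/16$. For a safe algorithm, it follows that
$$\frac{\mathbb P(\text{stop})-\delta}{16}-\delta\le\frac1{64},$$
so $\mathbb P(\text{stop})\le1/2$. When there is no stop, (9) gives $f(A_t,w)\le u_0+14\epsilon$ in every round.

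Put $M=g^2\min\{T,d^2/\epsilon\}$, so that $bgT\ge cM$.

- If $bgu_0\ge28\epsilon$, then (8) gives regret at least $bgu_0T/4\ge c'M$.
- Otherwise $M\le C\epsilon T$. Together with $M\le g^2d^2/\epsilon$, this gives $M\le C'gd\sqrt T$. Since also $M\le gT$, (12) yields $R^*(T)\ge c'gM$.

In both cases $R^*(T)\ge c'g^3\min\{T,d^2/\epsilon\}$. Combining this with (12) proves the theorem. ∎

## C Proof of Theorem 5

Split the baseline into groups $G_1$ and $G_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, with contexts $e_1$ and $e_2$. Add one extra item with context $e_3$. Any choice of the three weights has $\|\theta_*\|_2\le\sqrt3$.

Call $-\ln(1-w)$ the hazard of a weight $w$, and put $z=-\ln(1-u_0)/K$. The baseline has reward $u_0$ exactly when its hazards sum to $Kz$. We have $z\le(\ln2)/2$ and $Kz\le2u_0$. By Lemma 2, $\epsilon^*u_0=(1-u_0)(e^z-1)$.

Fix $\zeta\in(0,1/4]$ with $\zeta\ge2\kappa$. We consider three instances in which the extra item has weight zero.

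- In instance $0$, all baseline hazards equal $z$.
- In instance $i\in\{1,2\}$, the items of $G_i$ have hazard $(1+\zeta)z$. The other baseline items have hazard $(1-\zeta|G_i|/|G_{3-i}|)z$.

In instance $i$, replacing an item of $G_i$ by the extra item loses
$$(1-u_0)(e^{(1+\zeta)z}-1)>(1+\zeta)\epsilon^*u_0\ge\epsilon u_0,$$
which violates (1).

All baseline hazards lie in $[z/2,5z/4]$ and within $2\zeta z$ of $z$. So the weights differ from those of instance $0$ by at most $2\zeta z$. A hazard $x$ in this range has Bernoulli variance $e^{-x}(1-e^{-x})\ge xe^{-2x}\ge z/5$. One round therefore contributes divergence at most $20\zeta^2Kz\le40\zeta^2u_0$ between instances $0$ and $i$.

Let $N=\min\{T,\lceil1/(1280\zeta^2u_0)\rceil\}$. Let $\mathcal B_i$ be the event that one of the first $N$ lists omits an item of $G_i$. A safe algorithm has $\mathbb P_i(\mathcal B_i)\le1/8$. This event depends on only $N-1$ rounds of feedback, so Pinsker's inequality gives $\mathbb P_0(\mathcal B_i)\le1/4$. Hence in instance $0$, with probability at least $1/2$, the extra item is not displayed in the first $N$ rounds.

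This probability is unchanged if the extra item's weight is raised to $1$. In the resulting instance, each of those rounds has regret $1-u_0\ge1/2$. So $R^*(T)\ge N/4$. Take $\zeta=2\kappa$ if $\kappa>0$, and let $\zeta\to0$ if $\kappa=0$. ∎
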